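# Distribution of random-walk betweenness on sparse undirected random networks via cavity method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-walk (current-flow) betweenness of a node is the electrical current that crosses it, averaged over all source–sink pairs. We determine it asymptotically on uniformly random simple graphs with $N$ nodes and prescribed degrees. We assume that the degree distribution converges to a supercritical law, with $\langle k\rangle$ and $\langle k\log k\rangle$ converging to the corresponding finite moments. This covers Erdős–Rényi graphs of mean degree $c>1$ and supercritical scale-free networks of any exponent $\gamma>2$. We prove that (i) any given node of degree $1\le k\le N^{1-\varepsilon}$ has betweenness $\log(N^2/k)/(HN)$ times the expected number of its edges that a uniform spanning tree omits, up to an error $o(k\log N/N)$ in probability, where $H$ is an explicit entropy, and (ii) the rescaled empirical distribution converges to a law given by one scalar cavity equation. We deduce the betweenness of hubs, the mean length of a current, and the power-law hypothesis for the limit law. If the limiting $\langle k\log k\rangle$ is infinite, typical betweenness is of smaller order.

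## I. Introduction

Power grids, communication systems and social groups all carry some form of traffic, and their nodes share this work very unequally. Centrality measures quantify the imbalance. Some, like the Katz centrality [1], count walks with a damping factor. Others record how much traffic between other nodes passes through a given one. Freeman's betweenness [2] sends this traffic along shortest paths. Newman's *random-walk betweenness* [3], also called current-flow betweenness [4], lets it spread over all paths according to Kirchhoff's laws.

To decide whether an observed score is remarkable, one needs its distribution on a random network with the same degrees. Bartolucci, Caravelli, Caccioli and Vivo [5] pointed out how few such distributions are known. They derived that of the Katz centrality by applying the Gaussian cavity method to the linear system that defines it. Limit laws and tail bounds are also available for PageRank [6,7]. In both cases, damping suppresses the influence of distant nodes. Betweenness measures have no damping, and they have been regarded as lying outside the scope of local limits [8]. For the shortest-path version, approximate expectations are given in [9].

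For random-walk betweenness, the closest earlier work is numerical. Narayan and Saniee [10] observed a scaling collapse of its distribution across network sizes, and noted that they had no explanation for it on random graphs. On the rigorous side, currents on bounded-degree expanders have total length $O(\log N)$ [11,12], and effective resistances have local limits [13,14]. The entropy of the walk on a Galton–Watson tree was computed by Lyons, Pemantle and Peres [15]. It governs the mixing time from a typical node, for Erdős–Rényi graphs and under subpolynomial bounds on the degrees [16]. To our knowledge, no asymptotic formula or limit law for random-walk betweenness on sparse random networks has been obtained.

In this paper we consider uniformly random simple graphs whose degree distribution converges to a supercritical law, together with its finite $k$ and $k\log k$ moments. We prove that any given node $i$ of degree $1\le k_i\le N^{1-\varepsilon}$ has betweenness

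$$b_i=\frac{\log(N^2/k_i)}{HN}\Big[\sum_{j\in\partial i}(1-R_{ij})+o_P(k_i)\Big].\tag{1}$$

Here $\partial i$ is the set of neighbors of $i$, $R_{ij}$ is the effective resistance, and $H$ is the constant (6). By Kirchhoff's theorem, $1-R_{ij}$ is the probability that a uniform spanning tree omits the edge $ij$. A global observable therefore splits into a logarithm and a local factor. The local factor is computed by the cavity variance equation of [5], applied to the Laplacian.

One cannot simply replace the graph by a tree, since on the tree the sum defining $b_i$ diverges. All distances up to order $\log N$ contribute, and at such distances loops could produce cancellations. We overcome this in two steps. First, we show that removing an edge decorrelates its ends down to order $1/N$, up to logarithms, which excludes cancellations. Second, we show that the contribution of the distant network is the same for most nodes, and we fix its value by an exact sum rule.

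Several tools are borrowed. Switchings go back to McKay [17] and were applied to Green functions in [18]. Our expansion lemma follows the ideas of [19,20], and our level-set lemma those of [11,21]. A ground conductance was used to regularize current-flow betweenness in [22]. Testing an equation against the logarithm of its solution is a classical device of elliptic theory.

Section II defines the observable and the ensemble, and Section III establishes local structure and expansion. Section IV develops the cavity method for Kirchhoff's equations. Section V proves (1), and Section VI derives the distribution over the ensemble. Section VII treats hubs, tails and the length of currents. Section VIII concludes.

## II. Random-walk betweenness

Let $G$ be a simple graph on $N$ nodes, with Laplacian $(Lu)(i)=\sum_{j\in\partial i}(u(i)-u(j))$. Let $\mathcal C$ be its largest component and $n=|\mathcal C|$. A unit current from $s$ to $t$ in $\mathcal C$ creates a potential $u^{st}$, which solves $Lu^{st}=\delta_s-\delta_t$ and is unique up to a constant. The betweenness of an edge and of a node of $\mathcal C$ are

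$$b_{ij}=\frac1{n(n-1)}\sum_{s,t\in\mathcal C}|u^{st}(i)-u^{st}(j)|,\qquad b_i=\frac12\sum_{j\in\partial i}b_{ij}+\frac1n.\tag{2}$$

The term $1/n$ reflects Newman's convention that the source and sink carry the whole current. Outside $\mathcal C$ we set both quantities to zero. Since $L$ is symmetric,

$$u^{st}(i)-u^{st}(j)=u^{ij}(s)-u^{ij}(t),\tag{3}$$

so one linear system determines $b_{ij}$.

**The ensemble.** We take $G$ uniform among simple graphs with a given graphical degree sequence $k_1,\dots,k_N$. For a probability distribution $p$, we assume:

* **(A1)** The fraction of nodes of degree $k$ tends to $p(k)$, and $N^{-1}\sum_ik_i\to c=\sum_kkp(k)<\infty$.
* **(A2)** $\sum_kk(k-2)p(k)>0$, where the value $+\infty$ is allowed.
* **(A3)** $N^{-1}\sum_ik_i\log k_i\to\sum_kp(k)k\log k<\infty$.

Power laws with $\gamma>2$ that satisfy (A2) are included, with or without a structural cutoff. Erdős–Rényi graphs with $c>1$ are included by conditioning on their degrees.

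**The cavity equation.** On directed edges, define the messages

$$x_j^{(i)}[0]=1,\qquad x_j^{(i)}[r+1]=\frac{\sum_{\ell\in\partial j\setminus i}x_\ell^{(j)}[r]}{1+\sum_{\ell\in\partial j\setminus i}x_\ell^{(j)}[r]}.\tag{4}$$

With $V=1-x$, this is the variance recursion $V_j^{(i)}=(k_j-\sum_\ell V_\ell^{(j)})^{-1}$ of [5] for the matrix $L$. If the branch behind $j$ is a tree, $x_j^{(i)}[r]$ is the probability that a random walk from $j$ reaches depth $r$ of the branch before visiting $i$.

Consider the Galton–Watson tree in which a node has $k-1$ children with probability $kp(k)/c$. As $r\to\infty$, its root message decreases to a limit whose law $\pi$ solves

$$\pi(x)=\sum_{k\ge1}\frac{kp(k)}c\int\prod_{\ell=1}^{k-1}\pi(dx_\ell)\,\delta\Big(x-\frac{\sum_\ell x_\ell}{1+\sum_\ell x_\ell}\Big).\tag{5}$$

For independent $x,x'\sim\pi$, put

$$\tau(x,x')=\frac{xx'}{x+x'-xx'},\qquad H=c\,\mathbb E\Big[\tau(x,x')\log\frac1{1-x}\Big],\tag{6}$$

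with $\tau(0,0)=0$. The function $\tau\le\min(x,x')$ is continuous. We have $H<\infty$ by (A3), because $1/(1-x)\le k$ in (5). We have $H>0$ because a supercritical tree is transient on survival [23].

**Conventions.** "Whp" means with probability tending to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and $C$ denotes constants independent of $N$. We write $f(S)=\sum_{s\in S}f(s)$.

Fix $\varepsilon\in(0,1)$ and call $i$ *admissible* if $1\le k_i\le N^{1-\varepsilon}$. All probability estimates for an admissible node $i$ and a uniformly chosen neighbor $j$ will be uniform in $i$. They therefore also hold for a uniformly chosen directed edge. Assumption (A3) is not used again until Proposition 8.

## III. Local structure and expansion

Write $\operatorname{vol}(S)=\sum_{i\in S}k_i$, and let $\operatorname{cut}(S)$ be the number of edges leaving $S$. By (A1) the degrees are uniformly integrable, so

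$$|S|=o(N)\quad\Longrightarrow\quad\operatorname{vol}(S)=o(N).\tag{7}$$

In particular, $k_{\max}=o(N)$. We view $G$ as a uniform pairing of half-edges, conditioned to be simple.

**Lemma 1 (switching).** *Condition on a feasible partial pairing that uses at most half of the half-edges. Fix a remaining half-edge $\alpha$ and choose another, $\beta$, uniformly. Let $\alpha',\beta'$ be their partners, and obtain $G'$ by replacing $\alpha\alpha',\beta\beta'$ with $\alpha\beta,\alpha'\beta'$. The laws of $(G,\beta)$ and $(G',\alpha')$ differ by $o(1)$ in total variation, uniformly in the conditioning. In particular, $\alpha'$ is uniform up to an error $o(1)$.*

*Proof.* Call the switch valid if it involves four distinct nodes and $G'$ is simple. On valid switches, the map $(G,\beta)\mapsto(G',\alpha')$ is an involution, so it preserves the uniform measure. The switch is valid unless an end of $\beta\beta'$ lies within distance one of an end of $\alpha\alpha'$. There are at most $2k_{\max}+2$ such nodes, and their volume is $o(N)$ by (7). ∎

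It follows that explorations to a fixed depth behind finitely many given half-edges converge to independent Galton–Watson trees. Whp they are disjoint and avoid any fixed number of prescribed nodes. Using two independent roots, we see that averages of bounded local functions over nodes or edges converge in probability to their tree expectations.

We use the following results of Bollobás and Riordan [24]. Under (A1) and (A2) there is $\rho>0$ with this property. For each $\eta>0$ there is $\zeta>0$ such that, if $N$ is large and the empirical degree law $p_N$ satisfies $\sum_kk|p_N(k)-p(k)|<\zeta$, then with probability at least $1-2e^{-\zeta N}$ the largest component of the unconditioned pairing has $(\rho\pm\eta)N$ nodes and all others have fewer than $\eta N$. Moreover, under (A1) the pairing is simple with probability $e^{-o(N)}$. In particular, $n/N\to\rho$ in probability.

For $a>0$, let $K_i$ be the largest volume of a connected set $S\ni i$ with

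$$\operatorname{vol}(S)\le\tfrac12\operatorname{vol}(\mathcal C),\qquad \operatorname{cut}(S)<a\operatorname{vol}(S).$$

Put $K_i=0$ if there is no such set. Thus either $K_i=0$ or $K_i\ge k_i$.

**Lemma 2 (expansion).**

*(a) For each $\delta>0$ there is $a_\delta>0$ such that whp every $S\subset\mathcal C$ with $|S|,|\mathcal C\setminus S|\ge\delta N$ has $\operatorname{cut}(S)\ge a_\delta N$.*

*(b) For small enough $a$, there is an event $\mathcal E$ of probability $1-o(1)$ such that $\mathbb P(\mathcal E,K_i\ge t)\le Ce^{-at}$ for all $i$ and $t$. On $\mathcal E$, we have $n\ge\rho N/2$ and $\max_iK_i\le C\log N$, and the component of any $i\notin\mathcal C$ has volume $K_i$.*

*Proof.* (a) We may assume $\delta<\rho$. Take $\eta=\delta/2$ in the quoted result, and work with the unconditioned pairing. Fix a set of at most $2a_\delta N$ half-edges and condition on its being paired within itself. The remaining pairing is uniform. If $a_\delta$ is small, uniform integrability keeps its degree law within distance $\zeta$ of $p$, and there are at most $e^{\zeta N/2}$ choices of the set.

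Hence, except with exponentially small probability, every deletion of at most $a_\delta N$ edges leaves a component with at least $(\rho-\delta/2)N$ nodes. This remains true whp after conditioning on simplicity. Deleting a cut that violates (a) would whp leave no such component.

(b) By (A2), choose $M\ge3$ and $\eta\in(0,1/2)$ with $\sum_{k\le M}k^2p(k)/c>2+3\eta$. When an exploration reveals a pair, let $\xi$ be the degree of the node reached if it is new and has degree at most $M$. Otherwise let $\xi=0$. By Lemma 1, there is $\delta>0$ such that $\xi$ has conditional mean at least $2+2\eta$ while the discovered volume is at most $\delta N$.

Fix $t\le\delta N$ and $W\subset\{1,\dots,t\}$ with $|W|\le at$. Explore from $i$, processing half-edges in order of discovery. Skip those already paired and those whose position is in $W$. Stop if the discovered volume exceeds $t$.

Suppose a connected $S\ni i$ has volume $t$ and cut less than $at$. Then for some $W$ the exploration discovers exactly $S$ and reveals at least $J=\lceil(1-a)t/2\rceil$ pairs. The first $J$ values of $\xi$ sum to at most $t$, and $t\le(2+\eta)J$ for small $a$. By Azuma's inequality and a union bound over $W$, this has probability at most

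$$(e/a)^{at}\exp\big(-\eta^2t/(8M^2)\big)\le e^{-at}$$

when $a$ is small.

Whp all components other than $\mathcal C$ have volume $o(N)$. Sets of volume between $\delta N$ and $\operatorname{vol}(\mathcal C)/2$ are therefore covered by (a) and (7), after decreasing $a$. Summing over $t$ gives the tail bound, and a union bound over $i$ gives $\max_iK_i\le C\log N$ whp. ∎

From now on, pathwise bounds are understood to hold on $\mathcal E$. If a given node lies outside $\mathcal C$, its component has size $O_P(1)$ and is whp a tree. Its edges then have $b_{ij}=1-R_{ij}=0$.

## IV. Solution of Kirchhoff's equations with cavity method

### A. Level sets

A *median* of $u:\mathcal C\to\mathbb R$ is a number $m$ such that $\{u>m\}$ and $\{u<m\}$ each have at most half of the volume of $\mathcal C$.

**Lemma 3.** *Let $i\in\mathcal C$, let $Lu\le\delta_i$ on $\mathcal C$, and let $m$ be a median of $u$. Every nonempty set $\{u\ge t\}$ is connected and contains $i$. Moreover,*

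$$\operatorname{vol}\{u\ge m+t\}\le\max(K_i,C/t)\quad(t>0),\qquad u(i)\le m+K_i+C/k_i.\tag{8}$$

*Proof.* A component of $\{u\ge t\}$ that missed $i$ would have strictly positive outgoing current. This is impossible, since $Lu\le0$ on it. Likewise, the total current leaving a level set is at most one.

Suppose a level set has volume $v$ with $K_i<v\le\operatorname{vol}(\mathcal C)/2$. At least $av$ edges leave it, and at least $av/2$ of them carry current at most $2/(av)$. Lowering the level by $2/(av)$ therefore multiplies the volume by at least $1+a/2$. After a total drop of at most $C/v$, the volume exceeds $\operatorname{vol}(\mathcal C)/2$, so the level is at most $m$. This proves the first bound.

For the second, suppose $t=u(i)-K_i-m>0$. Each unit drop of the level above $m$ absorbs a new node. Hence $\{u\ge m+t\}$ has volume at least $k_i+K_i$, and the first bound gives $t\le C/k_i$. ∎

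### B. A small ground conductance

Set

$$\mu=(\log N)^{-4},\qquad g=(L+\mu)^{-1},\qquad g_i=g(i,\cdot),\qquad \lambda_0=\mu^{-10}/N.$$

Consider the walk that crosses each edge at rate one and is killed at rate $\mu$. Then $g_i(s)$ is the expected time it spends at $s$ when started from $i$. Thus $\|g_i\|_1=1/\mu$, and

$$(k_i+\mu)g_i=\delta_i+\sum_{j\in\partial i}g_j.\tag{9}$$

For $i\in\mathcal C$, the median of $g_i$ is at most $C/(\mu N)$ by (7). Lemma 3 gives

$$\#\{g_i\ge t\}\le \frac Ct+C\log N\quad\Big(t\ge\frac{\mu^{-2}}N\Big),\qquad g_i\le g_{ii}\le K_i+\frac C{k_i}+\frac C{\mu N}.\tag{10}$$

Since $k_iK_i\le K_i^2$, an admissible node satisfies

$$\tfrac12\le k_ig_{ii}=O_P(1)\qquad\text{on }\{i\in\mathcal C\}.\tag{11}$$

For deterministic $\lambda\in[\lambda_0,1/\log N]$, define the mass above level $\lambda$ by

$$\Lambda_\lambda(f)=\sum_s(|f(s)|-\lambda)_+,\qquad \Lambda=\Lambda_{\lambda_0}.$$

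This functional is convex, increasing in $|f|$, and $1$-Lipschitz in $\ell^1$. We will repeatedly use that

$$\Lambda_\lambda(f)=\sum_{s\in U}|f(s)|+O(1)\quad\text{if }|f|\le\lambda\text{ off }U\text{ and }|U|\le C/\lambda.\tag{12}$$

**Lemma 4.** *Uniformly over the edges of $\mathcal C$, we have $\|g_i-g_j\|_1\le C\log N$ and $Nb_{ij}\le C\log N$. Moreover,*

$$R_{ij}=g_{ii}+g_{jj}-2g_{ij}+O(1/\log N),\qquad \frac n2b_{ij}=\Lambda(g_i-g_j)+O(\log\log N).\tag{13}$$

*Proof.* Normalize each $u^{st}$ to have median zero. Lemma 3, applied to $\pm u^{st}$, gives

$$|u^{st}|\le C\log N,\qquad \#\{|u^{st}|\ge v\}\le\min(N,\,C/v+C\log N).$$

Integrating over $v$ yields $\|u^{st}\|_1\le C\log^2N$. For $\phi=u^{ij}$, the maximum principle gives $|\phi|\le R_{ij}\le1$. Therefore

$$\|\phi\|_1\le C\log N,\qquad \sum_s\min(|\phi(s)|,\lambda_0)\le C\log\log N.$$

Split $\phi$ into its truncation at $\pm\lambda_0$ and a remainder. The remainder has $\ell^1$ norm $\Lambda(\phi)$ and is supported on at most $C\mu^{10}N$ nodes. By (2) and (3),

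$$\frac n2b_{ij}=\frac1{2(n-1)}\sum_{s,t}|\phi(s)-\phi(t)|=\Lambda(\phi)+O(\log\log N).$$

Next, $\psi=g_i-g_j$ equals $\phi-\mu g\phi$, so $\|\psi\|_1\le2\|\phi\|_1$. Also $L(\phi-\psi)=\mu\psi$. As $\psi$ has zero sum, it is a combination of dipoles $\delta_s-\delta_t$ of total weight $\|\psi\|_1/2$. Hence $\phi-\psi$ is a constant plus a function of $\ell^1$ norm at most $C\mu\log^3N=C/\log N$. This gives the formula for $R_{ij}=\phi(i)-\phi(j)$.

The constant is $O(\log N/N)$, by the $\ell^1$ bounds on $\phi$ and $\psi$. Subtracting it from $\phi$ affects at most $C/\lambda_0$ terms of $\Lambda(\phi)$. Thus $\Lambda(\phi)=\Lambda(\psi)+o(1)$. ∎

### C. Cavity fields

For $j\in\partial i$, let $h_j^{(i)}(s)$ be the expected time that the walk from $j$ spends at $s$ before it is killed or hits $i$. This is the Gaussian cavity covariance, obtained by deleting row and column $i$ of $L+\mu$ and inverting. The probability of being killed before hitting $i$ is

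$$x_j^{(i)}=\mu\|h_j^{(i)}\|_1.$$

By symmetry, for $s\ne i$, the number $h_j^{(i)}(s)$ is also the probability that the walk from $s$ reaches $i$ and first does so through the edge $ji$. Consequently,

$$h_j^{(i)}\le\min(1,g_j),\qquad g_i=g_{ii}\Big(\delta_i+\sum_{j\in\partial i}h_j^{(i)}\Big),\qquad \frac1{g_{ii}}=\mu+\sum_{j\in\partial i}x_j^{(i)}.\tag{14}$$

Together with (10), this gives $\Lambda_\lambda(h_j^{(i)})\le C\log N$ on $\mathcal C$.

For a fixed edge $ij$, abbreviate $h_j=h_j^{(i)}$ and $h_i=h_i^{(j)}$, and likewise $x_j$ and $x_i$. Put

$$F_i=1-x_i,\qquad F_j=1-x_j,\qquad Q=1-F_iF_j=x_i+F_ix_j.$$

Considering the first jump shows that $F_i\ge1/(k_i+1)$, and similarly for $F_j$. The Markov property gives

$$g_j=h_j+F_jg_i,\qquad g_i=h_i+F_ig_j.\tag{15}$$

Solving these equations, we obtain identities that are exact on every graph:

$$Qg_i=h_i+F_ih_j,\qquad Qg_j=F_jh_i+h_j,\qquad Q(g_i-g_j)=x_jh_i-x_ih_j.\tag{16}$$

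Let $f_i,f_j$ be the rows of the Green function of $G-ij$, with the same $\mu$. Coupling the walks on $G$ and $G-ij$ gives

$$h_i\le f_i,\qquad h_j\le f_j,\qquad \sum_{\ell\in\partial i\setminus j}h_\ell^{(i)}\le\frac{f_i}{f_i(i)}\le k_if_i.\tag{17}$$

Here $f_i(s)/f_i(i)$ is the probability of hitting $i$ from $s$ in $G-ij$.

The next lemma is the quantitative form of cavity independence that we need.

**Lemma 5 (separation).** *Let $i$ be admissible and $j$ a uniformly chosen neighbor.*

*(a) Whp $f_i(j)+\langle f_i,f_j\rangle\le\mu^{-9}/N$.*

*(b) The field $h_j^{(i)}$ can be coupled with the field on a uniformly chosen directed edge of another copy of $G$, so that whp their $\ell^1$ distance is at most $N^{-\varepsilon/2}$. For each fixed $r$, the corresponding messages (4) agree whp.*

*Proof.* Let $y$ be a uniform neighbor of $i$, and let $(z,z')$ be an independent uniform directed edge. Put

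$$G_0=G-iy-zz',\qquad G'=G_0+iz+yz'.$$

By Lemma 1, $(G',z)$ has the law of $(G,j)$ up to an error $o(1)$. The same lemma makes the law of $(G_0,y,z,z')$ invariant under $y\leftrightarrow z$, up to $o(1)$. It is exactly invariant under $z\leftrightarrow z'$. Thus $y,z,z'$ are asymptotically exchangeable, jointly with $G_0$.

Use a hat for Green functions with killing rate $\mu/2$. In any row of $\hat g_G$, at most $2\mu N$ entries exceed $\mu^{-2}/N$. By (7), whp

$$\hat g_G(z,i),\ \hat g_G(z,y)\le\mu^{-2}/N.$$

Adding a unit killing rate at a node $v$ changes a Green function $\Gamma$ into

$$\Gamma(s,t)-\frac{\Gamma(s,v)\Gamma(v,t)}{1+\Gamma(v,v)}\ \ge\ \frac{\Gamma(s,t)}{1+\Gamma(v,v)}.$$

The inequality uses $\Gamma(s,v)\Gamma(v,t)\le\Gamma(s,t)\Gamma(v,v)$, which follows from the Markov property. Now $\hat g_G$ dominates the Green function of $G_0$ with extra unit killing at $i,y,z,z'$. Hence

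$$\hat g_{G_0}\le(1+2/\mu)^4\hat g_G$$

entrywise. It follows that whp

$$\hat g_{G_0}(z,v)\le C\mu^{-6}/N\qquad\text{for }v\in\{i,y,z'\},\tag{18}$$

where the case $v=z'$ follows from the case $v=y$ by exchangeability.

Since $G'-iz=G_0+yz'$, the Sherman–Morrison formula gives

$$\hat g_{G'-iz}(z,i)\le\hat g_{G_0}(z,i)+\frac2\mu\big[\hat g_{G_0}(z,y)+\hat g_{G_0}(z,z')\big]\le\frac{C\mu^{-7}}N.$$

On any graph, the resolvent identity implies $\hat g\ge g+(\mu/2)g^2$ entrywise, where $g^2$ is the matrix square. This proves (a).

For (b), compare $h_z^{(i)}$ in $G'$ with $h_z^{(z')}$ in $G$. Both walks move on $G_0$, with extra unit killing at $z$, until they reach $\{i,y,z'\}$ through $G_0$. By (18), this happens with probability at most

$$C(k_i+k_y+k_{z'})\mu^{-6}/N.$$

Their remaining expected lifetimes are at most $1/\mu$, and $k_y,k_{z'}=O_P(1)$. This gives the $\ell^1$ bound. The messages agree because whp the branch behind $z$, to any fixed depth, is a tree avoiding $i,y,z'$. ∎

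**Lemma 6.** *For $i,j$ as in Lemma 5,*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\big|x_j^{(i)}-x_j^{(i)}[r]\big|=0.\tag{19}$$

*On $\{i\in\mathcal C\}$, we have $1/Q=O_P(1)$ and $h_i(i)=F_i+O_P(N^{-\varepsilon/2})$. On the same event,*

$$1-R_{ij}=\tau(x_i,x_j)+O_P(1/\log N),\tag{20}$$

$$\frac n2b_{ij}=\frac{x_j\Lambda(h_i)+x_i\Lambda(h_j)}Q+O_P(\log\log N).\tag{21}$$

*Proof.* By Lemma 5(b), it suffices to prove (19) for a uniform edge. Outside $\mathcal C$, its component is whp a tree of size $O_P(1)$. There $x_j=O_P(\mu)$, and $x_j[r]=0$ once $r$ exceeds the size of the component.

Inside $\mathcal C$, the neighborhood of any fixed depth is whp a tree of size $O_P(1)$. Killing before the walk reaches $i$ or depth $r$ therefore has probability $o_P(1)$. Up to this error, $|x_j-x_j[r]|$ is at most the largest probability of hitting $i$ from a node $s$ at depth $r$. That probability is $g_i(s)/g_{ii}$. The connected set $\{g_i\ge g_i(s)\}$ has volume greater than $r$. If $K_i\le r$, Lemma 3 gives $g_i(s)\le C/r+o(1)$. Since $K_i$ and $1/g_{ii}\le k_i+1$ are tight, (19) follows.

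Next, $Qg_{ii}=h_i(i)\ge1/(k_i+1)$, so (11) gives $1/Q=O_P(1)$. By (14) and (17),

$$0\le F_j-h_j(j)\le k_if_i(j),\qquad 0\le F_i-h_i(i)\le k_jf_i(j).$$

Both errors are $O_P(N^{-\varepsilon/2})$ by Lemma 5. Evaluating (16) at $i$ and $j$ gives

$$g_{ii}+g_{jj}-2g_{ij}=\frac{x_jh_i(i)+x_ih_j(j)}Q.$$

Since $x_jF_i+x_iF_j=Q-x_ix_j$, equation (13) yields (20).

Finally, let $U=\{\max(g_i,g_j)>\lambda_0\}$. By (10), $|U|\le C/\lambda_0$. Off $U$, all of $g_i,g_j,h_i,h_j$ and $|g_i-g_j|$ are at most $\lambda_0$. By separation,

$$\sum_{s\in U}\min(h_i(s),h_j(s))\le\sqrt{|U|\langle f_i,f_j\rangle}=o_P(1).$$

So there is negligible cancellation on $U$ in the last identity of (16). Equations (12) and (13) now give (21). ∎

## V. Betweenness on a single instance of a random graph

It remains to evaluate the masses in (21). Let $M_\lambda$ be an ordinary median of the $n$ numbers $\Lambda_\lambda(g_i)$, $i\in\mathcal C$. By (10), $\Lambda_\lambda(g_i)\le C(1+K_i)\log N$. Lemma 2 then gives $M_\lambda=O_P(\log N)$.

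**Proposition 7 (a common factor).** *For a uniformly chosen directed edge, on the event that it lies in $\mathcal C$,*

$$\Lambda_\lambda(h_j)=x_jM_\lambda+O_P(1).\tag{22}$$

*Proof.* Put $y(i)=\Lambda_\lambda(g_i)$. By (9) and the three properties of $\Lambda_\lambda$,

$$k_iy(i)\le1+\sum_{j\in\partial i}y(j),$$

that is, $Ly\le1$ on $\mathcal C$.

Suppose that $\{y\le t\}$ and $\{y\ge t+\Delta\}$ each contain at least $\delta N$ nodes. Set $\chi=\min((y-t)_+,\Delta)$. Summation by parts, and Lemma 2(a) applied at each intermediate level, give respectively

$$\sum_{ij}(\chi(i)-\chi(j))^2\le\langle\chi,Ly\rangle\le N\Delta,\qquad \sum_{ij}|\chi(i)-\chi(j)|\ge a_\delta N\Delta.$$

The sums run over the edges of $\mathcal C$. By Cauchy–Schwarz, $\Delta\le C/a_\delta^2$.

For small $\delta$, therefore, whp all but $2\delta N$ nodes of $\mathcal C$ have $|y-M_\lambda|\le C/a_\delta^2$. By (7), both ends of a uniform edge of $\mathcal C$ have $y=M_\lambda+O_P(1)$. Summing (15) over $\{\max(g_i,g_j)>\lambda\}$ and using (12), we get

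$$\Lambda_\lambda(h_j)=y(j)-F_jy(i)+O(1),$$

which proves (22). ∎

**Proposition 8 (sum rule).** *Under (A1)–(A3), for every deterministic $\lambda\in[\lambda_0,1/\log N]$,*

$$M_\lambda=\frac\rho H\log\frac1\lambda+o_P(\log N).\tag{23}$$

*Proof.* Let $\Phi(v)=\max(0,\log(v/\lambda))$. For an edge of $\mathcal C$, put

$$D_{ij}=\sum_{s\in\mathcal C}\big(g_i(s)-g_j(s)\big)\big(\Phi(g_i(s))-\Phi(g_j(s))\big)\ge0.$$

We compute $\sum_{ij}D_{ij}$ in two ways.

*Globally.* Take the scalar product of $(L+\mu)g_s=\delta_s$ with $\Phi(g_s)$, and sum over $s\in\mathcal C$. By symmetry of $g$,

$$\sum_{ij}D_{ij}=\sum_{s\in\mathcal C}\big[\Phi(g_{ss})-\mu\langle g_s,\Phi(g_s)\rangle\big].$$

By (10), the second term in brackets is $O(\mu\log^3N)$. Also $1/(k_s+1)\le g_{ss}\le1/\mu$. Hence

$$\sum_{ij}D_{ij}=n\log(1/\lambda)+O(N\log\log N).\tag{24}$$

*Edge by edge.* Equation (9) gives $|\log(g_i/g_j)|\le\log(k_i+k_j)$. With Lemma 4, this implies

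$$D_{ij}\le C\log N\,\log(k_i+k_j).\tag{25}$$

For a uniform edge of $\mathcal C$, let $U=\{\max(g_i,g_j)>\lambda\}$ and

$$A_i=\{s:\ h_i(s)>\lambda\sqrt{\log N},\ h_j(s)\le\lambda\}.$$

Define $A_j$ symmetrically. These are disjoint subsets of $U$. By (10) and Lemma 5,

$$h_i(U\setminus A_i)\le\lambda\sqrt{\log N}\,|U|+\frac{\langle h_i,h_j\rangle}\lambda=O_P(\sqrt{\log N}),$$

and likewise for $h_j$. The summand of $D_{ij}$ vanishes off $U$. By (16), the set $U\setminus(A_i\cup A_j)$ contributes $O_P(\sqrt{\log N})$.

On $A_i$, both $g_i$ and $g_j\ge F_jg_i$ exceed $\lambda$ whp, because $1/F_j=O_P(1)$. Uniformly on $A_i$, equation (16) gives

$$\frac{g_i}{g_j}=\frac{1+o_P(1)}{F_j},\qquad g_i-g_j=\frac{x_j+o_P(1)}Q\,h_i.$$

Moreover, $h_i(A_i)=x_iM_\lambda+o_P(\log N)$ by (12) and (22). Adding the symmetric contribution of $A_j$, we find

$$D_{ij}=M_\lambda w_{ij}+o_P(\log N),\qquad w_{ij}=\tau(x_i,x_j)\log\frac1{F_iF_j}.\tag{26}$$

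We have $w_{ij}\le2\log(k_i+k_j)$, and this bound is uniformly integrable over edges by (A3). Together with (25) and the tightness of $M_\lambda/\log N$, this allows us to sum (26) over the edges of $\mathcal C$, with total error $o_P(N\log N)$.

By (19), local convergence and the same uniform integrability, $N^{-1}\sum_{ij}w_{ij}\to H$ in probability. Edges outside $\mathcal C$ do not affect this limit, since their fields $x$ are $o_P(1)$. Thus

$$\sum_{ij}D_{ij}=NHM_\lambda+o_P(N\log N).$$

Comparison with (24) proves (23). ∎

**Theorem 1.** *Assume (A1)–(A3), and fix $\varepsilon\in(0,1)$.*

*(a) Formula (1) holds. Precisely, for every $\delta>0$,*

$$\max_{i:\,1\le k_i\le N^{1-\varepsilon}}\mathbb P\bigg(\Big|\frac{HN\,b_i}{\log(N^2/k_i)}-\sum_{j\in\partial i}(1-R_{ij})\Big|>\delta k_i\bigg)\to0.$$

*(b) There is a factor $T_N=(4/H+o_P(1))\log N$, depending only on the graph, such that a uniformly chosen edge satisfies*

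$$Nb_{ij}=T_N(1-R_{ij})+O_P(\log\log N).$$

*(c) Whp $b_i\le Ck_i\log N/N$ for all nodes simultaneously.*

*Proof.* Part (c) follows from Lemma 4. For (b), insert (22) into (21) and use (20) and (23). The factor is $T_N=4NM_{\lambda_0}/n$.

For (a), let $i$ be admissible and $j$ a uniform neighbor. By (22) and (23), the estimate

$$\Lambda_\lambda(h_j)=x_j\frac\rho H\log\frac1\lambda+o_P(\log N)\tag{27}$$

holds for a uniform edge. This includes edges outside $\mathcal C$, where $\|h_j\|_1=O_P(1)$ and $x_j=o_P(1)$. Lemma 5(b) transfers (27) to our pair $i,j$.

We may now restrict to $\{i\in\mathcal C\}$. Put

$$\ell_0=\frac\rho H\log N,\qquad \ell_1=\frac\rho H\log\frac N{k_i}.$$

We claim that

$$\Lambda(g_i)=\ell_1+o_P(\log N).\tag{28}$$

Let $S=\{g_i>\lambda_0\}$ and $t=\lambda_0/g_{ii}$. By (14), $\{h_j>t\}\subset S$. By (14) and (17), each point of $S\setminus\{i\}$ satisfies $h_j>t/2$ or $k_if_i>t/2$. The points of the second kind carry $h_j$-mass at most

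$$2k_i\langle f_i,f_j\rangle/t=O_P(\mu),$$

by (11) and Lemma 5. Up to this error, $h_j(S)$ lies between the masses of $h_j$ on $\{h_j>t\}$ and on $\{h_j>t/2\}$.

Set $\lambda_1=k_i\lambda_0$, which lies in $[\lambda_0,1/\log N]$ for large $N$. By (11), the ratio $t/\lambda_1$ and its inverse are $O_P(1)$. The level-set bound (10) shows that both masses equal $\Lambda_{\lambda_1}(h_j)+O_P(1)$. By (27),

$$h_j(S)=x_j\ell_1+o_P(\log N).$$

Every neighbor satisfies $h_j(S)\le\Lambda(h_j)+\lambda_0|S|\le C\log N$. We may therefore sum over $j$ by bounded convergence, with error $o_P(k_i\log N)$. Using (11), (12) and (14),

$$\Lambda(g_i)=g_{ii}\sum_{j\in\partial i}h_j^{(i)}(S)+O_P(1)=(1-\mu g_{ii})\ell_1+o_P(\log N).$$

This proves (28).

The first identity in (16), together with (12), now gives

$$\Lambda(h_i)=Q\Lambda(g_i)-F_i\Lambda(h_j)+O(1)=x_i\ell_1-F_ix_j(\ell_0-\ell_1)+o_P(\log N).$$

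By Lemma 6, $F_i\le g_{ii}+O_P(N^{-\varepsilon/2})$, so (11) gives $F_i\log k_i=O_P(1)$. Hence $\Lambda(h_i)=x_i\ell_1+o_P(\log N)$. Substituting into (21), and using (20) and $n/N\to\rho$, we obtain

$$Nb_{ij}=\frac2H(1-R_{ij})\log\frac{N^2}{k_i}+o_P(\log N).$$

Both $Nb_{ij}$ and the main term are bounded by $C\log N$. Summing over $j$ by bounded convergence and applying (2) proves (a). ∎

As a check, take a random $c$-regular graph with $c\ge3$. Then

$$x=\frac{c-2}{c-1},\qquad \tau=\frac{c-2}c,\qquad H=(c-2)\log(c-1),$$

so $b_i\sim2\log_{c-1}N/N$. On the regular tree, the dipole potential equals $\pm c^{-1}(c-1)^{-r}$ on the $(c-1)^r$ nodes at depth $r$ on either side of the edge. Cutting off this divergent sum at $r=\log_{c-1}N$ gives the same value.

## VI. Probability $P(B)$ over the ensemble

Define

$$\Psi(x_1,\dots,x_k)=\sum_\ell x_\ell-\frac{\sum_\ell x_\ell^2}{\sum_\ell x_\ell},$$

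with $\Psi=0$ when the denominator vanishes.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For every $\delta>0$, uniformly over nodes with $1\le k_i\le N^{1-\varepsilon}$,*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb P\bigg(\Big|\frac{HN\,b_i}{\log(N^2/k_i)}-\Psi\big((x_j^{(i)}[r])_{j\in\partial i}\big)\Big|>\delta k_i\bigg)=0.$$

*(b) The empirical distribution of the $N$ numbers $B_i=HNb_i/(2\log N)$ converges weakly, in probability, to the probability measure*

$$P(B)=\sum_{k\ge0}p(k)\int\prod_{\ell=1}^k\pi(dx_\ell)\,\delta\big(B-\Psi(x_1,\dots,x_k)\big).\tag{29}$$

*Proof.* On $\{i\in\mathcal C\}$, Lemma 6 gives $F_i/Q=g_{ii}+o_P(1)$. Since $Q=x_i+F_ix_j$, equation (20) becomes

$$1-R_{ij}=x_j-x_j^2g_{ii}+o_P(1).$$

These terms are bounded, because $x_jg_{ii}\le1$. Sum over $j$ and use (14). Dropping $\mu$ from $1/g_{ii}$ changes the sum by at most $\mu$, so

$$\sum_{j\in\partial i}(1-R_{ij})=\Psi\big((x_j^{(i)})_{j\in\partial i}\big)+o_P(k_i).$$

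Outside $\mathcal C$, both sides are $o_P(1)$. The partial derivatives of $\Psi$ lie in $[0,2]$, so $\Psi$ is $2$-Lipschitz in $\ell^1$. Part (a) now follows from (19) and Theorem 1.

For (b), a uniform node has degree $O_P(1)$. By (a), its value $B_i$ is approximated in probability by a function of a neighborhood of fixed depth. The empirical law of that function converges by Section III. Letting $r\to\infty$ gives (29). ∎

Part (a) also gives an algorithm. For any fixed accuracy and large enough $N$, a fixed number of sweeps of (4) approximates $B_i$ at all but an arbitrarily small fraction of the nodes. This takes $O(N)$ operations, whereas the exact algorithms of [3,4] take at least quadratic time.

## VII. Hubs, tails and the length of currents

Let $\bar x=\int x\,\pi(dx)>0$.

**Corollary 3.** *Assume (A1)–(A3).*

*(a) If $k_i\to\infty$ and $k_i\le N^{1-\varepsilon}$, then*

$$b_i=(1+o_P(1))\,\frac{\bar x}{H}\,\frac{k_i}N\log\frac{N^2}{k_i}.$$

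*If $k_{\max}$ satisfies these two conditions, then whp $\max_ib_i$ is of order $k_{\max}\log N/N$.*

*(b) If $\sum_{k>y}p(k)\sim Ay^{1-\gamma}$ with $\gamma>2$, then the law (29) satisfies*

$$P(B>y)\sim A\,\bar x^{\gamma-1}y^{1-\gamma}.$$

*(c) The total current on all edges, averaged over source–sink pairs in $\mathcal C$, is*

$$\sum_{ij}b_{ij}=\Big(\frac2d+o_P(1)\Big)\log N,\qquad d=\frac{H}{c\,\mathbb E\,\tau(x,x')}.$$

*Proof.* We have $\sum_\ell x_\ell-1\le\Psi\le\sum_\ell x_\ell$.

For (a), two half-edges of $i$ lead to asymptotically independent trees. The average of the depth-$r$ messages therefore converges to its tree expectation, by the second moment method. Now apply Theorem 2(a), and use Theorem 1(c) for the maximum.

For (b), the event $B>y$ forces $k>y$. Given such a $k$, Hoeffding's inequality gives $|\sum_\ell x_\ell-k\bar x|\le\delta k$, except with probability $2e^{-2\delta^2y}$. Let $y\to\infty$ and then $\delta\to0$.

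For (c), sum Theorem 1(b) over edges, using the uniform bound of Lemma 4. By (19), (20) and local convergence, $N^{-1}\sum_{ij}(1-R_{ij})\to(c/2)\,\mathbb E\tau$ in probability. ∎

Part (b) is the power-law hypothesis for this centrality: its limit law has the same tail exponent as the degrees. The sum in (c) is the mean length of the paths followed by the current. It remains of order $\log N$ even when $2<\gamma<3$. For leafless trees with finite mean offspring, $d$ is the dimension of harmonic measure computed in [15], and $H/c$ is the entropy of the walk. These identifications are not used in our proofs.

The finiteness condition in (A3) is needed for the scale $\log N/N$.

**Proposition 9.** *Assume (A1), (A2) and $\sum_kp(k)k\log k=\infty$. Then a uniformly chosen node has $b_i=o_P(\log N/N)$.*

*Proof.* Given a large $k$ in (5), the law of large numbers gives $\log(1/(1-x))\sim\log k$ and $\tau(x,x')\to x'$ in probability. Hence $H=\infty$.

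Equations (24)–(26) did not use (A3). Keep only the edges with $k_i+k_j\le J$ in (24), which is allowed since $D_{ij}\ge0$. This gives

$$H_JM_{\lambda_0}\le(\rho+o_P(1))\log N,$$

where $H_J$ is the corresponding truncation of $H$ and $H_J\uparrow\infty$. Thus $M_{\lambda_0}=o_P(\log N)$. By (21), (22) and the uniform bound of Lemma 4, $\sum_{ij}b_{ij}=o_P(\log N)$. The claim follows from (2) and Markov's inequality. ∎

## VIII. Conclusions and Outlook

On uniformly random graphs satisfying (A1)–(A3), the random-walk betweenness of a typical node is asymptotically proportional to its degree minus its mean degree in a uniform spanning tree. The distant network enters only through the factor $2\log N/(HN)$. For hubs of degree at most $N^{1-\varepsilon}$, the factor $2\log N$ becomes $\log(N^2/k_i)$. The cavity approach of [5] therefore extends to a centrality with no damping, once it is supplemented by a separation estimate and a sum rule.

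The results have two limitations. Formula (1) holds for each given node with high probability, and we do not claim it for all nodes simultaneously. Convergence can also be slow. An edge attached to a leaf of $\mathcal C$ has $1-R_{ij}=0$ but $Nb_{ij}=2N/n$, so the error in Theorem 1(b) cannot in general be smaller than order one.

Randomness entered only through local convergence, expansion and switching. This suggests that the method can be adapted to networks with degree correlations or communities. Networks with many short loops need a different local factor, because removing one edge no longer separates its ends.

## References

1. L. Katz, Psychometrika **18**, 39 (1953).
2. L. C. Freeman, Sociometry **40**, 35 (1977).
3. M. E. J. Newman, *A measure of betweenness centrality based on random walks*, Social Networks **27**, 39 (2005).
4. U. Brandes and D. Fleischer, *Centrality measures based on current flow*, STACS 2005.
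5. S. Bartolucci, F. Caravelli, F. Caccioli and P. Vivo, *Distribution of centrality measures on undirected random networks via cavity method*, arXiv:2402.10566.
6. A. Garavaglia, R. van der Hofstad and N. Litvak, *Local weak convergence for PageRank*, arXiv:1803.06146.
7. F. Henning, R. van der Hofstad and N. Litvak, *Power-law hypothesis for PageRank on undirected graphs*, arXiv:2407.13730.
8. G. Exarchakos, R. van der Hofstad, O. Nagy and M. Pandey, *Bringing order to network centrality measures*, arXiv:2601.16236.
9. S. Loomba and N. S. Jones, *Geodesic length distribution in sparse network ensembles*, arXiv:2111.02330.
10. O. Narayan and I. Saniee, *Scaling of random walk betweenness in networks*, arXiv:1607.00121.
11. J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, Theor. Comput. Sci. **412**, 4123 (2011).
12. G. Lawler and H. Narayanan, *Mixing times and $\ell_p$ bounds for oblivious routing*, ANALCO 2009.
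13. G. Grimmett and H. Kesten, *Random electrical networks on complete graphs*, J. London Math. Soc. **30**, 171 (1984).
14. D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12**, 1454 (2007).
15. R. Lyons, R. Pemantle and Y. Peres, *Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure*, Ergodic Theory Dynam. Systems **15**, 593 (1995).
16. N. Berestycki, E. Lubetzky, Y. Peres and A. Sly, *Random walks on the random graph*, Ann. Probab. **46**, 456 (2018).
17. B. D. McKay, *Asymptotics for symmetric 0-1 matrices with prescribed row sums*, Ars Combin. **19A**, 15 (1985).
18. R. Bauerschmidt, J. Huang and H.-T. Yau, *Local Kesten–McKay law for random regular graphs*, Commun. Math. Phys. **369**, 523 (2019).
19. D. Chen and Y. Peres, with an appendix by G. Pete, *Anchored expansion, percolation and speed*, Ann. Probab. **32**, 2978 (2004).
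20. N. Fountoulakis and B. Reed, *The evolution of the mixing rate of a simple random walk on the giant component of a random graph*, Random Struct. Alg. **33**, 68 (2008).
21. I. Benjamini and G. Kozma, *A resistance bound via an isoperimetric inequality*, Combinatorica **25**, 645 (2005).
22. K. Avrachenkov, N. Litvak, V. Medyanikov and M. Sokol, *Alpha current flow betweenness centrality*, WAW 2013.
23. R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).
24. B. Bollobás and O. Riordan, *An old approach to the giant component problem*, J. Combin. Theory Ser. B **113**, 236 (2015).
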